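\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact Linearization of Empirical Likelihood for Sen and Sen--Shorrocks--Thon Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sen and Sen--Shorrocks--Thon (SST) indices are nonlinear in the income distribution. Their empirical likelihood (EL) is therefore often replaced by the EL for the mean of jackknife pseudo-values, which is a different function of the index. We ask whether pseudo-values can be chosen so that the two functions coincide, allowing them to form a distribution rather than a finite list.

Fix the poverty line, and let $q$ of the $n$ sampled persons be poor, with $0<q<n$. If $q\le n/2$, the EL ratio of the SST index equals, at every attainable value of the index, the EL ratio for the mean of a distribution on $[0,1]$ counted as $n/2$ observations. For a statement covering all samples, neither occurrence of $n/2$ can be replaced by a larger fraction of $n$. The log ratio statistic remains convex for all $q\le 8n/9$, which is also sharp. In that range a one-parameter recursion gives the global optimum.

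For the Sen index, when the poor do not all have the same income, we obtain an exact reduction to a product of two means. It covers the whole 95\% confidence interval once $q(1-q/n)\ge10$. Both reductions rest on an identity that holds, on an explicit interval around the estimate, for every symmetric kernel of degree two that is nondecreasing in each argument and not constant on the sample.
\end{abstract}

\noindent\textbf{Keywords:} Empirical likelihood; pseudo-values; Sen index; Sen--Shorrocks--Thon index; permanent.

\section{Introduction}

The headcount ratio records how many people are poor but ignores how poor they are. Sen (1976) weighted each income shortfall by the person's rank among the poor. Thon (1979) and Shorrocks (1995) used the rank in the whole population, which leads to the SST index. Rank weights make both indices sensitive to inequality. They also make both nonlinear in the income distribution.

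Normal approximations for these indices were developed by Bishop et al.\ (1997), Xu (1998) and Davidson (2009). The empirical likelihood (EL) of Owen (1988) avoids variance estimation. It reweights the sample, evaluates the index under the new weights, and retains the values reached at a small loss of likelihood. Its chi-square calibration for differentiable functionals is classical (Owen, 1988; Bertail, 2006). For a mean, the calculation reduces to a concave problem in one multiplier. For the SST index, the lower confidence limit is the minimum of a concave function over a convex set, so a stationary point need not be optimal.

Earlier work approximates this problem or changes it. Wood et al.\ (1996) linearize U-statistic constraints sequentially. Qin et al.\ (2010) hold the ranks fixed when treating the Gini index. The jackknife empirical likelihood (JEL) of Jing et al.\ (2009) applies the EL for a mean to jackknife pseudo-values. Sreelakshmi, Suresh and Kattumannil (2026) apply the last two approaches to the Sen and SST indices, and set the direct likelihood aside because of its nonlinear constraints.

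We ask whether linearization has to lose anything. Are there pseudo-values whose ordinary EL is \emph{equal} to the direct EL of the index? We know of no earlier study of this question. We show that every monotone kernel of degree two has such pseudo-values on an explicit interval around the estimate. They form a probability distribution and count as $n/2$ observations. For the SST index, the tie among the non-poor extends the identity to all values of the index when the sample headcount ratio is at most $1/2$. Above $1/2$, there are samples for which no pseudo-values of any size give a global identity. Convexity survives up to a second sharp threshold, $8/9$. For the Sen index, the reduction is exact above an explicit value lying below the estimate. All of these results are deterministic.

Our main tool is the monotone column permanent theorem of Br\"and\'en et al.\ (2011), which we combine with matrix scaling (Sinkhorn, 1964; Marshall and Olkin, 1968). The closest earlier work is that of Arizmendi and Johnston (2023). They express the logarithmic potentials of free additive and multiplicative convolutions as entropic transport problems, which correspond to the kernels $x+y$ and $xy$. Our limit over permutations follows their method. Links between relative entropy minimization and the transforms of free probability also appear in Guionnet and Ma\"ida (2005).

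Section 2 gives the general identity and applies it to the Sen index. Section 3 treats the SST index and its two thresholds. Section 4 works through examples and Section 5 concludes. The longer proofs are in the Appendix.

\section{Inference for the Sen index}

Let $X_1,\dots,X_n$ be nonnegative incomes and let $z>0$ be a fixed poverty line. Person $i$ has gap $Y_i=\max(1-X_i/z,0)$ and is poor if $Y_i>0$. Let $q$ be the number of poor persons and put $H=q/n$. Under positive weights $\omega_i$ with sum one, the Sen and SST indices are
\[
S(\omega)=\frac{\sum_{i,j\text{ poor}}\omega_i\omega_j\max(Y_i,Y_j)}{\sum_{i\text{ poor}}\omega_i},
\qquad
S_h(\omega)=\sum_{i,j}\omega_i\omega_j\max(Y_i,Y_j).
\]
The terms with $i=j$ are included, so equal weights give the replication invariant estimators of Davidson (2009). The direct EL statistic for the Sen index is
\[
\ell_S(s)=\min\Big\{-2\sum_{i=1}^n\log(n\omega_i):S(\omega)=s\Big\}.
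\]
The statistic $\ell_h$ is defined in the same way from $S_h$. We first study a general kernel, since both indices require it.

\subsection{Exact pseudo-values for a monotone kernel}

Consider a sample of size $n$ with distinct values $y_1<\dots<y_k$ and relative frequencies $f_1,\dots,f_k$. Let $h$ be a symmetric kernel and write $h_{ij}=h(y_i,y_j)$. For a positive probability vector $p$, put
\[
T(p)=\sum_{i,j}h_{ij}p_ip_j,\qquad D(p)=\sum_jf_j\log\frac{f_j}{p_j},\qquad
I(\theta)=\min\{D(p):T(p)=\theta\}.
\]
Tied observations receive equal weights at the optimum, so the direct EL statistic is $\ell=2nI$. We also write
\[
\widehat\theta=T(f),\qquad g_i=\sum_jh_{ij}f_j-\widehat\theta,\qquad
\widehat\sigma^2=\sum_if_ig_i^2 .
\]

A \emph{pseudo-sample} consists of a probability measure $\mu$ on a bounded interval $[a,b]$ and a size $m>0$. Its EL statistic for the mean is $L=2mJ$, where, for $a<\theta<b$,
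\begin{equation}\label{J}
J(\theta)=\sup\Big\{\int\log\{1+\lambda(v-\theta)\}\,\mu(dv):
-\frac1{b-\theta}<\lambda<\frac1{\theta-a}\Big\}.
\end{equation}
If $\mu$ is the empirical distribution of $m$ numbers with minimum $a$ and maximum $b$, this is Owen's statistic. The JEL for a U-statistic is of this form with $m=n$. For a general measure, (\ref{J}) is the dual formula of Honda and Takemura (2010). We call $(\theta_-,\theta_+)$ the \emph{regular interval}, where
\[
\theta_-=a+\Big\{\int\frac{\mu(dv)}{v-a}\Big\}^{-1},\qquad
\theta_+=b-\Big\{\int\frac{\mu(dv)}{b-v}\Big\}^{-1}
\]
and $1/\infty=0$. For nondegenerate $\mu$ it contains the mean, and on it the supremum in (\ref{J}) is found from the usual multiplier equation.

\begin{theorem}\label{main}
Let $h$ be symmetric and nondecreasing in each argument, with $a=h_{11}<b=h_{kk}$. There is a probability measure $\mu$ on $[a,b]$ whose pseudo-sample of size $n/2$ has the following properties.
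\begin{enumerate}
\item[(a)] The mean of $\mu$ is $\widehat\theta$ and its variance is $2\widehat\sigma^2>0$. For $c\in\{a,b\}$, the mass $\mu\{c\}$ is the smallest probability of $\{(i,j):h_{ij}=c\}$ over all couplings of $f$ with itself.
\item[(b)] We have $\ell\ge L$ on $(a,b)$, and
\[
\ell(\theta)=L(\theta),\qquad\theta_-<\theta<\theta_+ .
\]
For these $\theta$ the optimal weights are unique. No other measure gives equality near $\widehat\theta$ with size $n/2$.
\item[(c)] The sets $\{\ell\le c\}$ and $\{L\le c\}$ coincide for every $c<n\widehat\sigma^2/(b-a)^2$.
\end{enumerate}
\end{theorem}

The measure $\mu$ depends on the data but not on $\theta$. For a kernel in the gaps, monotonicity ensures that the index does not fall when a person becomes poorer. The next result shows that this hypothesis cannot simply be removed.

\begin{theorem}\label{converse}
Let $h$ be symmetric. Suppose that some $h(y,y')$ is strictly larger than both $h(y,y)$ and $h(y',y')$, or strictly smaller than both. For every $\kappa>0$ there is a sample on $\{y,y'\}$ for which no pseudo-sample of size at least $\kappa n$ gives $L=\ell$ near $\widehat\theta$.
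\end{theorem}

Hence a nonzero rank-dependent kernel $\alpha\max+\beta\min$ has an exact local pseudo-sample of size $n/2$ for every nonconstant sample if and only if $\alpha\beta\ge0$. The SST kernel meets this condition, while Gini's mean difference does not.

\subsection{Empirical likelihood based confidence interval for the Sen index}

Suppose that $0<q<n$ and that the poor have at least two distinct gaps. Apply Theorem \ref{main}, with $h=\max$, to the $q$ poor persons alone. In this subsection $I$, $J$, $\mu$ and $[a,b]$ refer to that subsample, so $a>0$. If $P$ is the total weight on the poor, then
\[
\ell_S(s)=\min_P\{2nB(P)+2qI(s/P)\},\qquad
B(P)=H\log\frac HP+(1-H)\log\frac{1-H}{1-P},
\]
where $0<P<1$ and $a<s/P<b$. Over the same range of $P$, define
\[
\widetilde\ell_S(s)=\inf_P\{2nB(P)+qJ(s/P)\}.
\]
This is the two-sample EL statistic for a product of means. One sample consists of the $n$ poverty indicators, and the other is $\mu$ with size $q/2$. Let $\widehat S$ be the estimate at equal weights, and put
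\[
s_*=\frac{H}{2-H}\Big\{\int\frac{\mu(dv)}v\Big\}^{-1}<\widehat S .
\]

\begin{theorem}\label{sen}
Let $0<q<n$, and let the poor have at least two distinct gaps.
\begin{enumerate}
\item[(a)] On $[s_*,b)$ we have $\ell_S=\widetilde\ell_S$, and this function is convex in $\log s$.
\item[(b)] The sets $\{\ell_S\le c\}$ and $\{\widetilde\ell_S\le c\}$ coincide for every $c<(2\log2-1)q(1-H)$.
\item[(c)] There is a single pseudo-sample on $[0,b]$, of size $q/2$, whose statistic equals $\ell_S$ on its regular interval. That interval has left endpoint $s_*$ and contains $\widehat S$.
\end{enumerate}
\end{theorem}

The 95\% point of the $\chi^2_1$ distribution is below $3.85$, and $2\log2-1>0.386$. Part (b) therefore applies to the usual 95\% interval whenever $q(1-H)\ge10$.

\section{Inference for SST index}

We now take $h=\max$ on the whole sample and assume $0<q<n$. The distinct gaps are $0=y_1<\dots<y_k=b$, with $f_1=1-H$. The attainable values of the index form the interval $(0,b)$.

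\subsection{Exact pseudo-values for SST index}

Let $L$ be the statistic of the pseudo-sample in Theorem \ref{main}. All the non-poor share the gap zero, and this tie can make the identity global.

\begin{theorem}\label{sst}
Let $0<q<n$. Then $\mu\{b\}=f_k$, $\mu\{0\}=\max(1-2H,0)$, and $\ell_h=L$ on $(\theta_-,b)$. The identity $\ell_h=L$ holds on all of $(0,b)$ if and only if $H\le1/2$.
\end{theorem}

\begin{proof}
Among couplings of $f$ with itself, the smallest probability that at least one coordinate is $k$ equals $f_k$. The smallest probability that both are $1$ equals $\max(2f_1-1,0)$. Theorem \ref{main}(a) gives the two masses, and the atom at $b$ gives $\theta_+=b$.

Let $H\le1/2$. For $x<0$, the proof of Theorem \ref{main} constructs weights $p=p_x$ such that $T(p_x)\to\theta_-$ as $x\uparrow0$. For these weights, the probabilities $\pi_{ij}\propto p_ip_j(h_{ij}-x)$ have both margins equal to $f$. Hence $\pi_{11}-\sum_{i,j\ge2}\pi_{ij}=2f_1-1\ge0$, so
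\[
p_1^2|x|\ge\sum_{i,j\ge2}p_ip_j(h_{ij}-x)\ge(1-p_1)^2y_2 .
\]
Thus $p_1\to1$ as $x\uparrow0$, and $\theta_-=0$.

Conversely, $T(p)=\theta$ implies $p_j\le\theta/y_j$ for $j\ge2$. Therefore $I(\theta)\ge H\log(1/\theta)-O(1)$ as $\theta\downarrow0$. For any pseudo-sample whose interval contains $(0,b)$, the multiplier in (\ref{J}) is $O(1/\theta)$, so $J(\theta)\le\log(1/\theta)+O(1)$. An identity on all of $(0,b)$ therefore requires
\begin{equation}\label{size}
m\ge q .
\end{equation}
For $m=n/2$ this means $H\le1/2$.
\end{proof}

Inequality (\ref{size}) leaves open whether a larger size could handle higher headcount ratios. In general it cannot.

\begin{theorem}\label{sharp}
Let $H\in(0,1)$ be rational.
\begin{enumerate}
\item[(a)] For every $\kappa>1/2$ there is a sample with headcount ratio $H$ for which no pseudo-sample of size at least $\kappa n$ reproduces $\ell_h$ near the estimate.
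\item[(b)] If $H>1/2$, there is a sample with headcount ratio $H$ for which no pseudo-sample of any size reproduces $\ell_h$ on $(0,b)$.
\end{enumerate}
\end{theorem}

\subsection{Empirical likelihood based confidence interval for the SST index}

The interval can be computed without finding $\mu$. For a real number $t$, start from $r_1=1$ and set
\begin{equation}\label{rec}
w_j=\frac{f_j}{r_j},\qquad r_{j+1}=r_j+t\,(y_{j+1}-y_j)(w_1+\dots+w_j).
\end{equation}
Call $t$ \emph{admissible} if $r_1,\dots,r_k$ are positive. In that case put $W=\sum_jw_j$ and $p(t)=w/W$. A forward recursion of a similar kind was used by Zhou and Yang (2015) for a mean under censoring. Here the difficulty is to show that the recursion produces the global optimum.

\begin{theorem}\label{convex}
Let $0<q<n$. Every optimal weight vector for $\ell_h$ equals $p(t)$ for some admissible $t$.
\begin{enumerate}
\item[(a)] If $H\le8/9$, then $\ell_h$ is strictly convex on $(0,b)$. The admissible $t$ form an interval, and $t\mapsto T(p(t))$ is a decreasing bijection from it onto $(0,b)$. Each $p(t)$ is the unique optimum at $T(p(t))$.
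\item[(b)] If $H>8/9$ and all the poor have the same income, then $\ell_h$ is not convex.
\end{enumerate}
\end{theorem}

For $H\le8/9$, both confidence limits can therefore be found by bisection on the equation $2nD(p(t))=c$. After sorting, each evaluation takes $O(q)$ operations.

\section{Illustration}

Our results are identities, so we give worked examples in place of simulations. First suppose that every gap is $0$ or $1$. Equation (\ref{margin}) in the Appendix is then a quadratic. Solving it and using (\ref{envelope}) gives, for $x<0$,
\[
\int\frac{\mu(dv)}{x-v}=\frac{1-2H-x+\sqrt{(1-x)\{(1-2H)^2-x\}}}{2x(1-x)} .
\]
By Stieltjes inversion, $\mu$ has mass $\max(1-2H,0)$ at $0$, mass $H$ at $1$, and density
\[
\frac1{2\pi v}\sqrt{\frac{v-(1-2H)^2}{1-v}},\qquad(1-2H)^2<v<1 .
\]
Thus a continuous part is needed even for two-valued data.

For $H=1/2$, the measure is an equal mixture of the arcsine law and a point mass at $1$. Take $\theta=7/16$. The direct weights are $(3/4,1/4)$, so $\ell_h/n=\log(4/3)$. The multiplier in (\ref{J}) is $16/9$, and
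\[
\frac Ln=\log\frac{16}9+\int\log\Big(v+\frac18\Big)\mu(dv)
=\log\frac{16}9+\frac12\log\frac98+\frac12\log\frac12=\log\frac43\approx0.288 .
\]
As $n$ grows, the jackknife pseudo-values tend to $1/4$ and $5/4$. The JEL statistic divided by $n$ then tends to the different value $\log(64/39)\approx0.495$.

Next take $n=40$, with gaps $0$, $1/2$ and $1$ occurring $20$, $10$ and $10$ times. Recursion (\ref{rec}) gives the following points.
\begin{center}
\begin{tabular}{cccc}
\hline
$t$ & $p(t)$ & SST index & $\ell_h$\\ \hline
$2$ & $(0.639,\,0.213,\,0.148)$ & $0.432$ & $3.91$\\
$0$ & $(0.500,\,0.250,\,0.250)$ & $0.594$ & $0$\\
$-0.8$ & $(0.373,\,0.233,\,0.393)$ & $0.746$ & $3.99$\\ \hline
\end{tabular}
\end{center}
The 95\% interval lies just inside $(0.432,\,0.746)$.

\section{Conclusion}

When at most half of the sample is poor, the direct EL of the SST index is exactly an EL for a mean. The statistic remains convex, and can be computed by bisection, up to a headcount ratio of $8/9$. Both thresholds are sharp. The Sen likelihood has an exact reduction on $[s_*,b)$, which covers the 95\% interval once $q(1-H)\ge10$.

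These results describe the likelihood function and make no new claim about the accuracy of its chi-square calibration. We have not determined the largest range on which the Sen statistic is convex, or the corresponding thresholds for rank weights of higher degree.

\section{Appendix}

For a probability measure $\mu$ on $[a,b]$ and real $x\notin[a,b]$, write
\[
G(x)=\int\frac{\mu(dv)}{x-v},\qquad
\theta(x)=x-\frac1{G(x)}=\frac1{G(x)}\int\frac{v\,\mu(dv)}{x-v}.
\]
Let $\bar v$ be its mean and $c_r$ its $r$th central moment. Expansion at infinity gives
\begin{equation}\label{expand}
\theta(x)=\bar v+c_2/x+O(x^{-2}).
\end{equation}

\begin{lemma}\label{linear}
Let $\mu$ be nondegenerate. Then $\theta(\cdot)$ maps $(-\infty,a)$ onto $(\theta_-,\bar v)$ and $(b,\infty)$ onto $(\bar v,\theta_+)$, and is strictly decreasing on each. Moreover,
\begin{equation}\label{Jx}
J(\theta(x))=\int\log\frac{v-x}{\theta(x)-x}\,\mu(dv),\qquad J'(\theta(x))=G(x).
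\end{equation}
At points of $(a,b)$ outside the regular interval, $J\ge c_2/\{2(b-a)^2\}$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\theta'=1+G'/G^2<0$. The ranges follow from (\ref{expand}) and monotone convergence. At $\theta=\theta(x)$, the multiplier $\lambda=1/(\theta-x)$ is allowed in (\ref{J}). It is stationary because $\int(v-\theta)/(v-x)\,d\mu=0$. Concavity in $\lambda$ gives the first formula in (\ref{Jx}), and differentiation gives the second.

For the last claim, rescale to $[a,b]=[0,1]$ and let $0<\theta\le\theta_-$. Then $\int\theta/v\,d\mu\le1$. For $0<\lambda<1/\theta$ we have $1+\lambda(v-\theta)\ge\lambda v$, so
\[
J(\theta)\ge\int\log\frac v\theta\,d\mu
\ge\int\Big(\log\frac v\theta+\frac\theta v-1\Big)d\mu
\ge\frac12\int(v-\theta)^2d\mu\ge\frac{c_2}2 .
\]
The third inequality holds because the expression in parentheses vanishes at $v=\theta$ and has derivative $(v-\theta)/v^2$, with $v\le1$. The case $\theta\ge\theta_+$ is symmetric.
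\end{proof}

\begin{lemma}\label{pearson}
Suppose that $I$ is analytic near $\widehat\theta$, that $I(\widehat\theta)=0$, and that $nI=mJ$ near $\widehat\theta$ for some pseudo-sample. Then, at $\widehat\theta$,
\begin{equation}\label{schwarz}
\frac mn\Big\{I''I''''-\frac32(I''')^2\Big\}\le6(I'')^3 .
\end{equation}
\end{lemma}

\begin{proof}
The function $J$ vanishes only at the mean, and it has a corner there if $\mu$ is a point mass. Hence $\mu$ is nondegenerate with mean $\widehat\theta$. Expanding $\theta(x)$ in powers of $w=G(x)=J'(\theta)$ gives
\[
\theta=\widehat\theta+c_2w+c_3w^2+(c_4-2c_2^2)w^3+O(w^4).
\]
Inverting this series, we obtain $J''=1/c_2$ and
\[
J''J''''-\tfrac32(J''')^2=6(c_3^2-c_2c_4+2c_2^3)/c_2^6\le6(J'')^3 .
\]
The last step is Pearson's inequality $c_2c_4\ge c_3^2+c_2^3$. Substituting $J=nI/m$ gives (\ref{schwarz}).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.}
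\emph{Step 1: matrix scaling.} Fix $x\notin[a,b]$. Put $A_{ij}=|h_{ij}-x|>0$ and
\[
\Phi_x(p)=\log|T(p)-x|+2D(p)=\log(p^\top Ap)+2D(p).
\]
This function tends to infinity at the boundary of the simplex, so it has an interior minimizer $p$. The last expression is unchanged when $p$ is multiplied by a positive constant, so its full gradient vanishes at $p$. Thus
\begin{equation}\label{margin}
\pi_{ij}=\frac{p_iA_{ij}p_j}{p^\top Ap}\quad\text{satisfies}\quad\sum_j\pi_{ij}=f_i .
\end{equation}
For any other positive probability vector $r$, Jensen's inequality gives
\[
\Phi_x(r)-\Phi_x(p)=\log\sum_{i,j}\pi_{ij}\frac{r_ir_j}{p_ip_j}
-\sum_{i,j}\pi_{ij}\log\frac{r_ir_j}{p_ip_j}>0 .
\]
The minimizer is therefore unique, and we denote it by $p_x$.

Write KL for relative entropy. If $\eta$ is a coupling of $f$ with itself, then (\ref{margin}) gives
\begin{equation}\label{transport}
\sum_{i,j}\eta_{ij}\log A_{ij}-\mathrm{KL}(\eta\,\|\,f\otimes f)
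=\Phi_x(p_x)-\mathrm{KL}(\eta\,\|\,\pi).
\end{equation}
So the maximum of the left side over $\eta$ is $\Phi_x(p_x)$.

\emph{Step 2: construction of $\mu$.} We use the following theorem of Br\"and\'en et al.\ (2011). If $C$ is a real square matrix whose entries are nonincreasing down each column, then the permanent of $(x+C_{rs})$, as a polynomial in $x$, has only real zeros.

Let $N$ be a multiple of $n$. Let $\xi_1\le\dots\le\xi_N$ list each $y_j$ exactly $Nf_j$ times, and define
\[
Q_N(x)=\frac1{N!}\sum_\sigma\prod_{r=1}^N\{x-h(\xi_r,\xi_{\sigma(r)})\},
\]
where the sum is over all permutations. This polynomial is monic of degree $N$. The cited theorem, with $C_{rs}=-h(\xi_r,\xi_s)$, shows that its zeros are real. They lie in $[a,b]$, because outside that interval all the products are nonzero and have the same sign. Let $\mu_N$ be the empirical distribution of the zeros.

A permutation determines a table of counts $N_{ij}=\#\{r:\xi_r=y_i,\ \xi_{\sigma(r)}=y_j\}$. Put $\eta_{ij}=N_{ij}/N$. By Stirling's formula, the proportion of permutations with this table is
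\[
\frac{\prod_i\{(Nf_i)!\}^2}{N!\prod_{i,j}N_{ij}!}
=\exp\{-N\,\mathrm{KL}(\eta\,\|\,f\otimes f)+O(\log N)\},
\]
uniformly over tables. There are at most $(N+1)^{k^2}$ tables. Since $\pi$ has positive entries, rounding gives normalized tables with the required margins that converge to $\pi$. Hence (\ref{transport}) implies $N^{-1}\log|Q_N(x)|\to\Phi_x(p_x)$. Taking a weak subsequential limit $\mu$ of $\mu_N$, we obtain
\begin{equation}\label{potential}
\int\log|v-x|\,\mu(dv)=\min_p\{\log|T(p)-x|+2D(p)\},\qquad x\notin[a,b].
\end{equation}

\emph{Step 3: moments and atoms.} The function $x'\mapsto\Phi_{x'}(p_x)-\int\log|v-x'|\,d\mu$ is nonnegative and vanishes at $x$. Its derivative there is zero, which gives
\begin{equation}\label{envelope}
T(p_x)=\theta(x).
\end{equation}
By (\ref{margin}), the vector $p=p_x$ satisfies
\[
\frac{p_i}{f_i}=\frac{x-T(p)}{x-\sum_jh_{ij}p_j}=1+\frac{g_i}x+O(x^{-2}).
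\]
Therefore $T(p_x)=\widehat\theta+2\widehat\sigma^2/x+O(x^{-2})$. Comparison with (\ref{expand}) gives the mean and the variance. The variance is positive because
\[
g_k-g_1\ge f_1(h_{k1}-a)+f_k(b-h_{1k})>0 .
\]

Let $x$ tend to $c\in\{a,b\}$ from outside $[a,b]$, and divide (\ref{potential}) by $\log|c-x|$. The left side tends to $\mu\{c\}$ by bounded convergence. By (\ref{transport}), the right side before division is $\max_\eta\eta\{h=c\}\log|c-x|+O(1)$. After division it tends to $\min_\eta\eta\{h=c\}$. This proves (a).

\emph{Step 4: the likelihood identity.} Let $\lambda\ne0$ be allowed in (\ref{J}). Then $x=\theta-1/\lambda$ lies outside $[a,b]$. Adding $\log|\lambda|$ to (\ref{potential}) gives
\[
\int\log\{1+\lambda(v-\theta)\}\,d\mu
=\min_p\big[\log\{1+\lambda(T(p)-\theta)\}+2D(p)\big]\le2I(\theta).
\]
Hence $J\le2I$. At $\theta=\theta(x)$, equations (\ref{Jx}), (\ref{potential}) and (\ref{envelope}) give $J(\theta)=2D(p_x)\ge2I(\theta)$. Both functions vanish at $\widehat\theta$, so Lemma \ref{linear} shows that $J=2I$ on the regular interval.

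Any optimal weight vector at $\theta(x)$ minimizes $\Phi_x$, and so equals $p_x$. By (\ref{Jx}), the function $J$ near the mean determines $G$ near infinity, through $x=\theta+1/J'(\theta)$ and $G(x)=J'(\theta)$. It therefore determines $\mu$. Since $L=nJ$, this proves (b).

Outside the regular interval, Lemma \ref{linear} gives $\ell\ge L\ge n\widehat\sigma^2/(b-a)^2$. This proves (c). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{converse}.}
Let $p$ be the weight on $y'$. By hypothesis, $T'(0)$ and $T'(1)$ have opposite signs. Hence $T(p)=\theta_0+c(p-p_0)^2$ with $c\ne0$ and $0<p_0<1$. Choose a sample in which $y'$ has frequency $p_0+\delta$, where $\delta>0$ is small. Near $\widehat\theta$, the optimal weight is $p=p_0+\delta\sqrt u$ with $u=(\theta-\theta_0)/(c\delta^2)$. Therefore
\[
I'(\theta)=\frac{p-p_0-\delta}{2cp(1-p)(p-p_0)}=\frac{1-u^{-1/2}}{2cp(1-p)} .
\]
As $\delta\to0$, this converges with all its derivatives in $u$, near $u=1$, to $C(1-u^{-1/2})$ for a constant $C\ne0$. At $\widehat\theta$ we obtain
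\[
I''I''''-\tfrac32(I''')^2=\big\{\tfrac3{32}C^2+o(1)\big\}(c\delta^2)^{-4},
\qquad (I'')^3=O(\delta^{-6}).
\]
Lemma \ref{pearson} now forces $m/n=O(\delta^2)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{sen}.}
For $w<1/b$, define
\begin{equation}\label{tau}
2\tau=-\int\frac{wv}{1-wv}\,\mu(dv),\qquad
\theta_\tau=\frac{\int v(1-wv)^{-1}\mu(dv)}{\int(1-wv)^{-1}\mu(dv)} .
\end{equation}
For $w\ne0$ we have $\theta_\tau=\theta(1/w)$. The map $w\mapsto\tau$ is analytic with negative derivative. It tends to $1/2$ as $w\to-\infty$, because $a>0$. It tends to $-\infty$ as $w\uparrow1/b$, because $\mu$ has an atom at $b$ by Theorem \ref{main}(a). Put $\theta_{1/2}=\theta(0)$. As $\tau$ runs through $(-\infty,1/2]$, the point $\theta_\tau$ decreases through $[\theta_{1/2},b)$, which lies in the regular interval. By (\ref{Jx}),
\[
\theta_\tau J'(\theta_\tau)=-2\tau .
\]
Thus $J$ is convex in $\log\theta$ on $[\theta_{1/2},b)$. For $a<\theta<\theta_{1/2}$, the choice $\lambda=1/\theta$ gives $J(\theta)\ge J(\theta_{1/2})-\log(\theta/\theta_{1/2})$, and the right side is the tangent at the endpoint. Consequently,
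\begin{equation}\label{support}
J(\theta)\ge J(\theta_\tau)-2\tau\log(\theta/\theta_\tau),\qquad a<\theta<b,\quad\tau\le\tfrac12 .
\end{equation}

The function $2nB(P)+2q\tau\log P$ is minimized at $P_\tau=H(1-\tau)/(1-\tau H)$. Put $s_\tau=P_\tau\theta_\tau$. From $2I\ge J$ and (\ref{support}),
\begin{equation}\label{sensupport}
\ell_S(s)\ge\widetilde\ell_S(s)\ge2nB(P_\tau)+qJ(\theta_\tau)-2q\tau\log(s/s_\tau).
\end{equation}
At $s=s_\tau$, the choice $P=P_\tau$ gives equality throughout, since $2I(\theta_\tau)=J(\theta_\tau)$. The points $s_\tau$ decrease through $[s_*,b)$. This proves (a), and shows that $s_\tau\ell_S'(s_\tau)=-2q\tau$ for $\tau<1/2$.

For $s\le s_*$, take $\tau=1/2$ in (\ref{sensupport}). Both statistics are then at least
\[
2nB\Big(\frac H{2-H}\Big)=2n\{H\log2+\log(1-H/2)\}\ge(2\log2-1)q(1-H).
\]
Here we used $\log(1-H/2)\ge-H/2-H^2(\log2-1/2)$, which follows from the power series. This proves (b).

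For (c), recall that the transforms $R$ and $\mathcal S$ of free probability are defined near zero by
\[
R(G(x))=\theta(x),\qquad\mathcal S(xG(x)-1)=1/\theta(x).
\]
By (\ref{Jx}), $R$ is the local inverse of $J'$, and $1/\mathcal S$ is the local inverse of $\theta\mapsto\theta J'(\theta)$. We use two published facts (Voiculescu, 1987; Nica and Speicher, 2006, Lectures 14 and 18).
\begin{enumerate}
\item[(i)] If a probability measure on $[0,1]$ has transform $R$ and $0<\kappa\le1$, then its free compression is a probability measure on $[0,1]$ with transform $R(\kappa\,\cdot)$.
\item[(ii)] If $\mu$ on $[0,b]$ and $\beta$ on $[0,1]$ have positive means, then their free multiplicative convolution $\nu$ is a probability measure on $[0,b]$ with $\mathcal S_\nu=\mathcal S_\mu\mathcal S_\beta$ near zero.
\end{enumerate}
The Bernoulli law with mean $H$ has $J=B$. Let $\beta$ be its compression with $\kappa=H/2$, so that $J_\beta'=2B'/H$ near $H$. Substitution gives $P_\tau J_\beta'(P_\tau)=-2\tau$. By (ii), $1/\mathcal S_\nu(-2\tau)=P_\tau\theta_\tau=s_\tau$ for small $\tau$. In particular, $\nu$ is nondegenerate.

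Define $\tau_\nu(w)$ and $\theta_\nu(w)$ by (\ref{tau}) with $\nu$ in place of $\mu$. We have shown that $\theta_\nu(w)=s_{\tau_\nu(w)}$ near $w=0$. Both sides are analytic on $(-\infty,1/b)$, since $\tau_\nu<1/2$ there, so they agree on that interval. Hence $qJ_\nu'=\ell_S'$ on the regular interval of $\nu$. Both functions vanish at $\widehat S$, so $qJ_\nu=\ell_S$ there.

Finally, $\theta_\nu\ge s_*>0$ rules out an atom of $\nu$ at zero. Thus $\tau_\nu(w)\to1/2$ as $w\to-\infty$, and the left endpoint is $s_*$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{sharp}.}
First take gaps $0$ and $1$ with frequencies $1-\varepsilon$ and $\varepsilon$. The weight on gap $1$ is $1-\sqrt{1-\theta}$, so
\[
I'(\theta)=\frac1{2(1-\theta)}-\varepsilon\,\frac{1+\sqrt{1-\theta}}{2\theta(1-\theta)}
=-\frac\varepsilon\theta+\frac1{2(1-\theta)}+\varepsilon\phi(\theta),
\]
where $\phi$ is analytic near zero and does not depend on $\varepsilon$. At $\theta=\widehat\theta=2\varepsilon-\varepsilon^2$,
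\[
I''=\frac\varepsilon{\theta^2}+\frac12+O(\varepsilon),\qquad
I'''=-\frac{2\varepsilon}{\theta^3}+O(1),\qquad
I''''=\frac{6\varepsilon}{\theta^4}+O(1).
\]
It follows that
\[
I''I''''-\tfrac32(I''')^2=\frac{3+O(\varepsilon)}{16\varepsilon^3},\qquad
6(I'')^3=\frac{3+O(\varepsilon)}{32\varepsilon^3}.
\]
Given $\kappa>1/2$, fix a rational $\varepsilon<H$ so small that (\ref{schwarz}) fails for $m/n=\kappa$. It then also fails for all larger values of $m/n$.

Now take gaps $0,\delta,1$ with frequencies $1-H$, $H-\varepsilon$, $\varepsilon$. Near the estimate, the optimal weights are close to $f$. At $f$, the Hessian of $D$ is positive definite and the gradient of $T$ along the simplex is nonzero. By the implicit function theorem, $I$ is locally analytic in $(\theta,\delta)$, including at $\delta=0$. At $\delta=0$ it is the function just considered. Hence (\ref{schwarz}) still fails for small $\delta>0$, and Lemma \ref{pearson} proves (a).

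For (b), apply (a) with $\kappa=H$ and use (\ref{size}). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{convex}.}
Put $d_j=y_{j+1}-y_j$, $u_j=p_1+\dots+p_j$ and $\rho_j=f_j/p_j$. On the simplex,
\[
T(p)=b-\sum_{j=1}^{k-1}d_ju_j^2 .
\]
This function is concave, and its gradient in $(u_1,\dots,u_{k-1})$ does not vanish. Every optimal weight vector is therefore a stationary point of $D+\gamma T$ for some real $\gamma$. The stationarity equations are
\begin{equation}\label{stationary}
\rho_{j+1}=\rho_j+2\gamma d_ju_j,\qquad1\le j<k .
\end{equation}
The substitution $r_j=\rho_j/\rho_1$, $t=2\gamma/\rho_1^2$ turns them into (\ref{rec}). Conversely, each admissible $t$ gives a stationary point with $\gamma=tW^2/2$. This proves the first assertion.

\emph{Step 1: uniqueness of the stationary point when $f_1\ge1/9$.} For $\gamma\le0$, the function $D+\gamma T$ is strictly convex. Fix $\gamma>0$, and drop the condition $u_k=1$ for the moment. Each $p_1>0$ then determines positive $p_2,\dots,p_k$ through (\ref{stationary}), with $\rho_1<\dots<\rho_k$. It suffices to show that $u_k$ is strictly increasing in $p_1$.

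Put $u_0=0$. Let $\chi$ be the piecewise linear function on $[0,u_k]$ with $\chi(u_j)=p_1\,\partial u_j/\partial p_1$. Its slope on $(u_{j-1},u_j)$ is $e_j=p_1\,\partial\log p_j/\partial p_1$. On that interval put $\rho(u)=\rho_j$, and let $F(u)=\int_0^u\rho$. Then $F(u_1)=f_1$ and $F(u_k)=1$. Differentiating (\ref{stationary}) and eliminating $2\gamma d_j$ gives
\begin{equation}\label{jacobi}
\rho_{j+1}\Big\{e_{j+1}+\frac{\chi(u_j)}{u_j}\Big\}=\rho_j\Big\{e_j+\frac{\chi(u_j)}{u_j}\Big\}.
\end{equation}

Up to the first positive zero of $\chi$, define $\zeta=u\chi'/\chi$. On $(0,u_1)$ we have $\zeta=1$. Between the knots $u_j$, we have $u\zeta'=\zeta(1-\zeta)$. At a knot, (\ref{jacobi}) shows that $\rho(1+\zeta)$ is unchanged, so $1+\zeta$ is multiplied by a number in $(0,1)$. Hence $\zeta\le1$ throughout. Define
\[
V=\begin{cases}4u\rho(1+\zeta),&\zeta\ge-1/2,\\ -u\rho/\zeta,&\zeta\le-1/2.\end{cases}
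\]
The two formulas agree at $\zeta=-1/2$. Between knots,
\[
(V+F)'=\begin{cases}\rho(5-2\zeta)(1+2\zeta),&-1/2\le\zeta\le1,\\ 0,&\zeta\le-1/2,\end{cases}
\]
which is nonnegative.

We next check that $V$ does not decrease at a knot. If $\zeta>-1$, write $V=u\rho(1+\zeta)\,\psi(1+\zeta)$, where $\psi(v)=4$ for $v\ge1/2$ and $\psi(v)=1/\{v(1-v)\}$ for $0<v\le1/2$. The factor $u\rho(1+\zeta)$ is unchanged, $1+\zeta$ decreases, and $\psi$ is nonincreasing. If $\zeta\le-1$, then $\zeta$ remains at most $-1$, its absolute value does not increase, and $\rho$ increases. In both cases $V$ does not decrease.

Thus $V+F$ is nondecreasing. Its left limit at $u_1$ is $8f_1+f_1=9f_1\ge1$. Suppose that $\chi$ has a first positive zero $u^*$. As $u\uparrow u^*$, we have $\zeta\to-\infty$ and $V\to0$. Therefore $F(u^*)\ge1$, which forces $u^*=u_k$. In every case $\chi(u_k)\ge0$, that is, $\partial u_k/\partial p_1\ge0$. The function $u_k$ is rational in $p_1$, and it is nonconstant because $u_k\ge p_1$. It is therefore strictly increasing.

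\emph{Step 2: proof of (a).} Since $H\le8/9$, we have $f_1\ge1/9$. For each $\gamma$, the function $D+\gamma T$ has an interior minimizer $p^\gamma$, and by Step 1 this is its only stationary point. Uniqueness and the compactness of the sublevel sets of $D$ imply that $p^\gamma$ is continuous in $\gamma$.

For every $r$ we have $\gamma T(p^\gamma)\le D(r)+\gamma T(r)$. Hence $T(p^\gamma)$ tends to $0$ as $\gamma\to\infty$ and to $b$ as $\gamma\to-\infty$. Every $\theta\in(0,b)$ is therefore equal to some $T(p^\gamma)$. The vector $p^\gamma$ is the unique optimum at this $\theta$, and
\[
I(\theta')>I(\theta)-\gamma(\theta'-\theta)\qquad\text{for }\theta'\ne\theta .
\]
This proves strict convexity, and shows that $T(p^\gamma)$ is nonincreasing in $\gamma$. It is strictly decreasing, because the unique optimum determines $\gamma$ through (\ref{stationary}).

Finally, the map $\gamma\mapsto t=2\gamma(p_1^\gamma/f_1)^2$ is continuous and preserves sign. It is a bijection onto the admissible set, because $t$ determines both $p$ and $\gamma$. It is therefore increasing, and the admissible set is an interval. This proves (a).

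\emph{Step 3: proof of (b).} Here $k=2$. With $u=p_1$, we have $\theta=b(1-u^2)$ and
\[
\frac{dI}{d(u^2)}=\frac1{2u}\Big(\frac{1-f_1}{1-u}-\frac{f_1}u\Big).
\]
The derivative of the right side at $u=1/3$ is $27(9f_1-1)/8$, which is negative when $H>8/9$. Hence $I$ is not convex in $u^2$, and so it is not convex in $\theta$. \qed

\end{document}
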